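# Estimating a Circularly Symmetric Point Spread Function From a Line Edge of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

A circularly symmetric point spread function (psf) can be estimated at a polynomial rate from the blurred image of a known line edge. Many lines available in practice, such as pen strokes, are only known to be smooth. We determine what this costs. The psf is assumed to be a density with small compact support and Sobolev smoothness $s\ge 1$. The line edge is an unknown graph with slope at most $1/2$ and $\beta\ge 2$ bounded derivatives. Its height is unknown, bounded away from zero, and has $\beta-1$ bounded derivatives. We show that one such blurred edge still determines the psf. However, with order $n^2$ pixels and Gaussian noise, the minimax mean integrated squared error has exact order $(\log n)^{-4\beta}$ when $s\ge 2$, and $(\log n)^{-4\beta+4-2s}$ when $1\le s<2$. The minimax squared error for the curve itself has order $(\log n)^{-2\beta}$. The lower bounds hold because a small tremor of the line imitates additional circularly symmetric blur. The upper bounds follow from a sharp stability inequality.

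**Key Words:** Blind deconvolution; Camera calibration; Cauchy integral; Handwriting; Line edges; Logarithmic stability; Minimax rate; Unique continuation.

## 1 Introduction

A recorded image differs from the scene through blur and noise. The usual description is

$$Z(x,y)=h\otimes f(x,y)+\varepsilon(x,y),\qquad (x,y)\in\Omega, \tag{1.1}$$

where $f$ is the true image, $h$ is the *point spread function* (psf), $\otimes$ is convolution, and $\varepsilon$ is noise. The data involve $h$ and $f$ only through $h\otimes f$, so estimating $h$ requires some knowledge of $f$.

One approach takes the geometry of $f$ as known. Hall and Qiu (2007) use a rectangular test pattern and obtain polynomial rates. Qiu (2008) estimates a circularly symmetric psf from a straight line edge on a uniform background, by averaging the data along the line. That paper applies the method to handwritten text, and suggests that curved edges be handled by averaging along the curve.

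The curve followed by a pen is not known, however, and it is seen only through the blur that we want to estimate. This raises a question. *Does a blurred line edge of unknown shape determine the psf, and if so, how accurately?*

We know of no earlier answer. Joshi *et al.* (2008) estimate the psf by predicting sharp edges from blurred ones, and Qiu and Kang (2015) deblur images by jump regression. Neither gives minimax rates for the psf. Experimenters know that calibration edges must have very little roughness (e.g., Mizutani *et al.* 2010).

The closest theory concerns random points observed with error, and it mostly targets the geometry. Genovese *et al.* (2012) give logarithmic upper and lower bounds, with different exponents, for a manifold under known Gaussian errors. Gassiat *et al.* (2022) and Capitao-Miniconi *et al.* (2023) allow an unknown error law. The latter estimate a compact support at rate $1/\log n$, up to $\log\log n$ factors, under a dependence condition on the signal. In the plane their errors must have independent coordinates, which excludes every circularly symmetric density except the Gaussian. Sarkar and Baichoo (2026) recover junctions of straight rays under an unknown Gaussian-mixture blur, with curvature contributing a bias. For the error law itself, Butucea and Matias (2005) find logarithmic rates for the scale parameter of a supersmooth density of known form.

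This paper answers the question for a psf with small compact support and Sobolev smoothness $s\ge1$, and an edge that is a graph of moderate slope with $\beta\ge2$ derivatives and smooth positive height. The psf is identifiable, but its minimax rate drops from a power of $n$ to a power of $\log n$. We find that power for every $s\geq1$ and every integer $\beta\geq2$, with no $\log\log n$ gap. It exceeds the power for the curve, and is exactly twice as large when $s\ge2$.

Several ingredients are borrowed. Circularly symmetric blur preserves harmonic moments, a fact used in pattern recognition (Flusser and Zitová 2004). Recovering a source from its exterior potential is a classical problem (Isakov 1990), and so is propagation of smallness (Alessandrini *et al.* 2009). Oscillating curves appear in the lower bound of Genovese *et al.* (2012), and modulated psfs in that of Hall and Qiu (2007). The main new steps are a second-order cancellation between two edges with nearly equal images (Lemma A.4) and its transfer to each frequency of the psf (Lemma A.7).

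Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 presents the example behind the lower bound. Section 5 contains some remarks. Proofs are in the appendices.

## 2 Nonparametric estimation from an unknown line edge

We formulate the problem in Section 2.1 and define the estimator in Section 2.2.

### 2.1 The model

Scale the observed region to $\Omega=(-1,1)^2$. The true image is a line edge of height $A(x)$ along the graph of $\phi$:

$$f(x,y)=A(x)\,\delta_{\phi(x)}(y). \tag{2.1}$$

We treat $f$ as a measure, so that $\int F\,df=\int F(x,\phi(x))A(x)\,dx$. The functions $A$ and $\phi$ are defined on the whole line, but nothing is observed outside $\Omega$. Constant $A$ and $\phi$ give the basic model of Qiu (2008). With $g=h\otimes f$, the data are

$$Z_{ij}=g(i/n,j/n)+\varepsilon_{ij},\qquad |i|,|j|<n, \tag{2.2}$$

where the errors are i.i.d. with mean 0 and variance $\sigma^2<\infty$.

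For a function of one variable, let $\|b\|_j=\max_{0\le i\le j}\|b^{(i)}\|_{L^\infty}$, with weak derivatives. Let $\|h\|_{H^s}^2=\int(1+|\xi|^2)^s|\mathcal F\{h\}(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transformation. Fix a real $s\ge1$, an integer $\beta\ge2$, and constants $0<r\le1/8$ and $M\ge1$. Let $\Theta$ be the set of triples $\theta=(h,A,\phi)$ such that

1. $h$ is a circularly symmetric density that vanishes outside the centered disc of radius $r$, and $\|h\|_{H^s}\le M$;
2. $|\phi|\le1/2$, $|\phi'|\le1/2$ and $\|\phi\|_\beta\le M$;
3. $A\ge1/M$ and $\|A\|_{\beta-1}\le M$.

The case $s=1$ corresponds to the square integrable first derivatives assumed by Qiu (2008).

For $u\in H^1$, the integral of $u^2$ with respect to $dx$ along a graph is at most $2\|u\|_{L^2}\|u_y\|_{L^2}$. Apply this to $h$ and to differences of its translates. It follows that the images $g_\theta$, $\theta\in\Theta$, are uniformly bounded and uniformly Hölder continuous of order $1/2$.

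### 2.2 Estimation of the psf

Divide $\Omega$ into $\lfloor\sqrt n\rfloor^2$ equal squares. Let $\overline Z$ be the function that equals, on each square, the average of the observations in it. Choose a finite set $\Theta_n\subset\Theta$ whose images approximate every $g_\theta$ within $1/n$ in $L^2(\Omega)$. Such a set exists by the Hölder bound. Define

$$(\widehat h,\widehat A,\widehat\phi)=\arg\min_{\theta\in\Theta_n}\|\overline Z-g_\theta\|_{L^2(\Omega)}, \tag{2.3}$$

breaking ties in a fixed order. Thus the curve and the psf are fitted together.

## 3 Statistical Properties

Put $I=[-0.9,0.9]$ and

$$\gamma=2\beta-\max(2-s,0).$$

**Theorem 3.1** *There are constants $C$ and $K_0$, depending only on $(s,\beta,r,M)$, with the following property. If $(h,A,\phi)$ and $(\tilde h,\tilde A,\tilde\phi)$ belong to $\Theta$, and their images satisfy $\|g-\tilde g\|_{L^2(\Omega)}\le e^{-K}$ with $K\ge K_0$, then*

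$$\sup_I|\phi-\tilde\phi|\le CK^{-\beta},\qquad \sup_I|A-\tilde A|\le CK^{1-\beta}, \tag{3.1}$$

*and*

$$\|h-\tilde h\|_{L^2}\le CK^{-\gamma}. \tag{3.2}$$

*In particular, $g=\tilde g$ on $\Omega$ implies $h=\tilde h$.*

**Theorem 3.2** *Under model (2.2), the estimator (2.3) satisfies*

$$\sup_\Theta E\|\widehat h-h\|_{L^2}^2=O\big((\log n)^{-2\gamma}\big),\qquad \sup_\Theta E\sup_I|\widehat\phi-\phi|^2=O\big((\log n)^{-2\beta}\big).$$

**Theorem 3.3** *Suppose that the errors are $N(0,\sigma^2)$ with $\sigma>0$. Suppose also that $M>\|h_0\|_{H^s}$ for some infinitely differentiable, circularly symmetric density $h_0$ supported in the disc of radius $r/2$. Then there is $c>0$ such that, for all large $n$ and all estimators $\check h$ and $\check\phi$,*

$$\sup_\Theta E\|\check h-h\|_{L^2}^2\ge c(\log n)^{-2\gamma},\qquad \sup_\Theta E\sup_I|\check\phi-\phi|^2\ge c(\log n)^{-2\beta}.$$

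*This remains true when it is known that $A\equiv1$.*

Theorems 3.2 and 3.3 give the minimax rates. For the psf, the rate is $(\log n)^{-4\beta+2}$ at $s=1$. It improves to $(\log n)^{-4\beta}$ at $s=2$, and further smoothness of the psf does not help.

The logarithm is caused by the unknown edge. When $f=\tilde f$, we show in Appendix A.5 that

$$\|h-\tilde h\|_{L^2}\le C\|g-\tilde g\|_{L^2(\Omega)}^{s/(s+2)}. \tag{3.3}$$

Hence (2.3), with the edge held at its true value, has a polynomial rate whether that edge is straight or curved.

The three theorems also hold for the step edge $1\{y>\phi(x)\}$, which is common in camera calibration. Its blurred image $G$ is Lipschitz, and $G_y=g$ with $A\equiv1$. Difference quotients and the Hölder bound give $\|g-\tilde g\|_{L^2(\Omega)}\le C\|G-\tilde G\|_{L^2(\Omega)}^{1/3}$, which transfers the upper bounds. The lower bounds transfer by integrating (4.2) below in $y$.

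## 4 An Example Related to Handwriting

Consider a horizontal stroke with a tremor: $A\equiv1$ and $\phi(x)=\alpha\sin\omega x$. Its image $g$ has period $2\pi/\omega$ in $x$. With $\ell(y)=\int h(x,y)\,dx$, the average of $g$ over one period is

$$\tilde g(y)=\frac1{2\pi}\int_0^{2\pi}\ell(y-\alpha\sin u)\,du. \tag{4.1}$$

Let $\mu_\alpha$ be the uniform distribution on the centered circle of radius $\alpha$. Its vertical coordinate has the law of $\alpha\sin u$. So (4.1) is exactly the image of the *straight* line $y=0$ under the circularly symmetric psf $\tilde h=h\otimes\mu_\alpha$. Row averages over whole periods cannot tell a tremor from extra blur.

The unaveraged data help little when $h$ is smooth. For $l\ne0$, the $l$th Fourier coefficient of $g(\cdot,y)$ is at most $(|l|\omega)^{-m}\sup|\partial_x^mg|$. Also, $\sup|\partial_x^mg|\le2r\sup|\partial_x^mh|$. Summing over $l$ gives

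$$\sup|g-\tilde g|\le8r\,\omega^{-m}\sup|\partial_x^mh|,\qquad m\ge2. \tag{4.2}$$

For a suitable $h$, the right side is $O(n^{-2})$ already when $\omega$ has order $\log n$. Smoothness of the curve allows $\alpha$ of order $\omega^{-\beta}$, and $\tilde h-h\approx(\alpha^2/4)\Delta h$. This accounts for the exponent $2\beta$ and for the change of rate at $s=2$. Appendix B gives the details.

## 5 Concluding Remarks

Within the class $\Theta$, a single unknown stroke identifies the psf, but no method estimates the psf from it at a uniform polynomial rate. One of the two hypotheses in our lower bound has a perfectly straight edge. Testing the image for straightness before applying a straight-edge method therefore cannot remove the difficulty.

These are worst-case statements, and smaller classes, such as analytic curves, may allow faster rates. Our constants are not explicit, because compactness is used twice. The estimator (2.3) requires the class parameters and a global search, and we have not studied it numerically. Efficient and adaptive versions remain to be found.

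## Appendix

## A Proof of Theorem 3.1

Constants $c,C>0$ depend only on $(s,\beta,r,M)$, and on the fixed exponents $p$ and $N$ where these occur. We take $K$ sufficiently large and identify $(x,y)$ with $z=x+iy$. Write

$$D=\phi-\tilde\phi,\quad d=h-\tilde h,\quad \nu=f-\tilde f,\quad Q=\frac{A}{1+i\phi'},\quad \tilde Q=\frac{\tilde A}{1+i\tilde\phi'}.$$

### A.1 A potential that is small away from the edges

Let $\Gamma(z)=(2\pi)^{-1}\log|z|$ and $P=\Gamma-\Gamma\otimes h$, and define $\tilde P$ likewise. Then $\Delta P=\delta_0-h$, where $\delta_0$ is the unit mass at the origin of the plane. By circular symmetry and the mean value property, $P=0$ for $|z|>r$. Also $|P|\le C(1+|\log|z||)$. Define

$$v=P\otimes f-\tilde P\otimes\tilde f+\Gamma\otimes\{(g-\tilde g)1_\Omega\}.$$

In $\Omega$ we have

$$\Delta v=\nu,\qquad |v|\le C,\qquad |v|\le C\|g-\tilde g\|_{L^2(\Omega)}\ \text{ for }|y|>5/8. \tag{A.1}$$

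The function $V=v_y+iv_x$ is holomorphic off the two curves.

**Lemma A.1** *On $\{|x|\le0.95,\ |y|\le3/4\}$, $v$ is continuous, $V$ is bounded, and the following hold.*

*(i) On $y=\pm3/4$, the functions $v,V,V',\ldots,V^{(\beta)}$ are $O(e^{-K})$.*

*(ii) $|V^{(\beta)}|\le C/\rho$, where $\rho$ is the vertical distance to the nearer curve.*

*(iii) For fixed $x$,*

$$V(x+iy)=W(y)+Q(x)1\{y>\phi(x)\}-\tilde Q(x)1\{y>\tilde\phi(x)\},$$

*where $|W(y)-W(y')|\le C|y-y'|^{1-1/\beta}$.*

*Proof.* Part (i) follows from (A.1) and interior estimates for harmonic functions.

Let $\chi_0(x)$ be a smooth cutoff equal to 1 on $[-1,1]$. Then $v-\Gamma\otimes(\chi_0\nu)$ is bounded and harmonic in $\Omega$. So $v$ is continuous, and

$$V=\mathcal C[\chi_0Q]-\tilde{\mathcal C}[\chi_0\tilde Q]+H,\qquad \mathcal C[b](z)=\frac1{2\pi i}\int\frac{b\,dw}{w-z}.$$

Here $w=x+i\phi(x)$ runs along the first curve, $\tilde{\mathcal C}$ is the analogue for the second, and $H$ has bounded derivatives on the stated rectangle.

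Integration by parts gives $\mathcal C[b]'=\mathcal C[\mathcal Db]$, where $\mathcal D=(1+i\phi')^{-1}d/dx$. The functions $\mathcal D^j(\chi_0Q)$ are bounded for $j\le\beta-1$. For bounded $b$ with fixed compact support, $|\mathcal C[b]|\le C(1+|\log\rho|)$ and $|\mathcal C[b]'|\le C/\rho$. This proves (ii).

It also shows that $\mathcal C[\chi_0Q]'$ grows at most logarithmically near its curve. Thus $\mathcal C[\chi_0Q]$ is bounded, and Hölder of order $1-1/\beta$ along vertical segments on either side. By the Plemelj formula (Muskhelishvili 1953), a Cauchy integral with Hölder density on a smooth curve jumps by that density across the curve. This proves (iii). ∎

Above both curves, let $V_0=V$, and let $V_j$ be the holomorphic primitive of $V_{j-1}$ that vanishes at $3i/4$. Then $v=\operatorname{Im}V_1+O(e^{-K})$ there. Put

$$\eta(x)=|D(x)|+D'(x)^2+1/K,\qquad y^+(x)=\max\{\phi(x),\tilde\phi(x)\}.$$

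**Lemma A.2** *Let $x_0\in I$, $\eta=\eta(x_0)$ and $0<t\le3/4-y^+(x_0)$. At the point $(x_0,y^+(x_0)+t)$,*

$$|v|\le C\eta^\beta e^{-ct/\eta},\qquad |V_j|\le C\eta^{\beta-1+j}e^{-ct/\eta},\quad 0\le j\le\beta.$$

*The same bounds hold below both curves, with primitives based at $-3i/4$.*

*Proof.* Define

$$T(x,y)=y-\phi(x_0)-\phi'(x_0)(x-x_0)-\Lambda(x-x_0)^2-2\eta,$$

and $\mathcal P=\{T>0,\ y<3/4\}$. Choose the constant $\Lambda\ge M+1$ so that $|x-x_0|<0.05$ on $\mathcal P$. Taylor's formula and $|D'(x_0)u|\le D'(x_0)^2+u^2/4$ show that $\mathcal P$ lies at least $\eta$ above both curves.

By Lemma A.1, for a suitable constant $C_1$, the subharmonic function $\log(\eta|V^{(\beta)}|/C_1)$ is at most 0 on $\overline{\mathcal P}$, and at most $-K$ on its top side. The function $e^{2\Lambda T}-1$ is bounded on $\mathcal P$ and vanishes on the rest of the boundary. It is subharmonic, because $|\nabla T|\ge1$ and $\Delta T=-2\Lambda$. The maximum principle gives

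$$\log(\eta|V^{(\beta)}|/C_1)\le-cK(e^{2\Lambda T}-1)\le-cT/\eta\quad\text{on }\mathcal P.$$

At $(x_0,y^++t)$ we have $T\ge t-2\eta$. Using Lemma A.1(ii) for $t\le2\eta$, we obtain $|V^{(\beta)}|\le Ct^{-1}e^{-ct/\eta}$ for all $t$ in the stated range.

Now apply Taylor's formula downward from $y=3/4$, where all initial values are $O(e^{-K})$:

$$|V_j|\le Ce^{-K}+C\int_t^\infty\tau^{\beta+j-2}e^{-c\tau/\eta}\,d\tau.$$

Since $e^{-K}\le e^{-1/\eta}$, the claims follow with a smaller $c$. The argument below the curves is the same. ∎

### A.2 The two edges are close

**Lemma A.3** *On $I$ we have $\eta\le2/K$, $|D|\le CK^{-\beta}$ and $|D'|+|A-\tilde A|\le CK^{1-\beta}$. Moreover,*

$$|v(x,\phi(x)+t)|\le CK^{-\beta}e^{-cK|t|}\quad\text{for }x\in I,\ |\phi(x)+t|\le3/4. \tag{A.2}$$

*Proof.* Fix $x\in I$, and suppose by symmetry that $D(x)\ge0$. Put $e_0=\eta^{\beta-1}+|D|^{1-1/\beta}$. By Lemma A.2, $V=O(\eta^{\beta-1})$ just above the upper curve and just below the lower one. Lemma A.1(iii) then gives

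$$|Q-\tilde Q|\le Ce_0,\qquad v_y=-\operatorname{Re}\tilde Q+O(e_0)\ \text{ between the curves}.$$

Now $\operatorname{Re}\tilde Q\ge4/(5M)$, and $v=O(\eta^\beta)$ on both curves. If $\eta\le\eta_0$, a small constant, integrating $v_y$ gives $|D|\le C\eta^\beta$. Then $e_0\le C\eta^{\beta-1}$. Since $1/Q=(1+i\phi')/A$, it follows that $|D'|+|A-\tilde A|\le C\eta^{\beta-1}$.

Consequently $\eta\le1/K+C\eta^2$, and so $\eta\le2/K$ if $\eta_0$ is small enough. By continuity, either $\eta\le2/K$ on all of $I$, or $\eta>\eta_0$ on all of $I$.

Suppose that the second alternative occurs for a sequence of pairs with $K\to\infty$. The set $\Theta$ is compact under $L^2$ convergence of $h$ and locally uniform convergence of $A,\phi,\phi'$. We therefore obtain a pair with $g=\tilde g$ on $\Omega$ and $|D|+D'^2\ge\eta_0$ on $I$.

For this pair, $D$ has a zero in $[-r,r]$. To see this, let $r_h$ be the outer radius of the support of $h$. By positivity, the highest and lowest points of the support of $g$ on the line $x=0$ have ordinates

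$$\max_{|u|\le r_h}\big\{\phi(u)+(r_h^2-u^2)^{1/2}\big\},\qquad \min_{|u|\le r_h}\big\{\phi(u)-(r_h^2-u^2)^{1/2}\big\}.$$

If $D>0$ on $[-r,r]$, equality of the highest points forces $r_h<r_{\tilde h}$, and equality of the lowest forces $r_h>r_{\tilde h}$. The case $D<0$ is symmetric.

By (A.1) and unique continuation, $V$ vanishes above both curves and below both curves. At the zero of $D$, Lemma A.1(iii) gives $Q=\tilde Q$, and hence $D'=0$. This contradiction excludes the second alternative for large $K$.

Finally, (A.2) follows from Lemma A.2 outside the curves, and from boundedness of $V$ between them. ∎

This proves (3.1).

### A.3 Second-order cancellation

The next lemma shows that smooth test functions see $\nu$ only at order $K^{-2\beta}$.

**Lemma A.4** *Fix $p\geq 1$. Let $F$ be smooth and vanish for $|x|\ge0.89$, with derivatives of order at most $\beta+1$ bounded by $K^p$ on $\Omega$. Put $G_t(x)=(\Delta F)(x,\phi(x)+t)$, and suppose that*

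$$\|G_t\|_{\beta-1}\le B(1+K|t|)^p\quad\text{for }|t|\le K^{-1/2}.$$

*Then $|\int F\,d\nu|\le C(BK^{-2\beta}+e^{-c\sqrt K})$.*

*Proof.* We may take $F$ real. Multiply it by a cutoff in $y$ that equals 1 for $|y|\le5/8$ and is supported in $|y|<3/4$. Then

$$\int F\,d\nu=\iint v(x,\phi(x)+t)\,G_t(x)\,dx\,dt.$$

Let $t_0=CK^{-\beta}$ bound $|D|$ on $I$. By (A.2), the range $|t|>K^{-1/2}$ contributes $O(e^{-c\sqrt K})$, and the range $|t|\le t_0$ contributes $O(BK^{-2\beta})$.

For $t_0<t\le K^{-1/2}$, the curve $w=x+i\phi(x)+it$ lies above both edges over $I$. We may replace $v$ by $\operatorname{Im}V_1$, with error $O(K^pe^{-K})$. Integrating by parts $\beta-1$ times gives

$$\int V_1(w)G_t\,dx=(-1)^{\beta-1}\int V_\beta(w)\,\mathcal D^{\beta-1}\Big(\frac{G_t}{1+i\phi'}\Big)\,dw.$$

By Lemmas A.2 and A.3, this is at most $CBK^{1-2\beta}(1+Kt)^pe^{-cKt}$ in modulus. Its integral over $t$ is $O(BK^{-2\beta})$. Negative $t$ are treated in the same way. ∎

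**Lemma A.5** *If $b$ is supported in $[-3/4,3/4]$ and $j\in\{\beta-2,\beta-1\}$, then*

$$\Big|\int b\,(A-\tilde A)\,dx\Big|\le CK^{2-2\beta}\|b\|_{\beta-1},\qquad \Big|\int b\,\tilde AD\,dx\Big|\le CK^{-\beta-j}\|b\|_j.$$

*Proof.* Let a subscript $K$ denote smoothing at bandwidth $1/K$, by a smooth compactly supported kernel with integral 1 and vanishing moments of orders $1,\ldots,\beta-1$. For $j\le\beta$, the standard bounds are

$$\|b_K\|_i\le CK^{\max(i-j,0)}\|b\|_j,\qquad \|b-b_K\|_i\le CK^{i-j}\|b\|_j\quad(i\le j\text{ in the second}).$$

Normalize the relevant norm of $b$ to 1. By Lemma A.3, replacing $b$ by $b_K$ changes each integral by at most the claimed order.

For the first inequality, apply Lemma A.4 to $F=b_K(x)$, with $B=CK^2$. For the second, take $F=b_K(x)\{y-\phi_K(x)\}$. Then

$$G_t=b_K''\,(t+\phi-\phi_K)-2b_K'\phi_K'-b_K\phi_K'',$$

and Leibniz's rule gives $\|G_t\|_{\beta-1}\le CK^{\beta-j}(1+K|t|)$. Thus $\int F\,d\nu=O(K^{-\beta-j})$. Also,

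$$\int F\,d\nu=\int b_K\tilde AD\,dx+\int b_K(\phi-\phi_K)(A-\tilde A)\,dx,$$

and the last integral is $O(K^{1-2\beta})$. ∎

### A.4 Comparison of the psfs at one frequency

For a circularly symmetric function $u$, let $u^*(\lambda)$ be the value of $\mathcal F\{u\}$ on the circle of radius $\lambda$. Put $a=h^*(\lambda)$ and $\tilde a=\tilde h^*(\lambda)$. Both are real.

Choose a smooth real function $\psi$ on the unit circle that equals 1 where $|\xi_1|\le\xi_2/2$ and is supported where $|\xi_1|\le2\xi_2/3$. Define

$$k(z)=\frac1{2\pi}\int_{|\xi|=1}e^{i\xi\cdot z}\psi(\xi)\,d\xi.$$

Then $\Delta k=-k$, $\operatorname{Re}k$ is even, and all derivatives of $k$ are bounded. In the cone $|y|\le|x|$ the phase has no stationary point on the support of $\psi$. There $k$ and its derivatives decay faster than any power of $|z|$. Fourier inversion in the variable $\xi_1+q\xi_2$ gives

$$\int k(u,qu+t)\,du=\kappa(q)e^{i\kappa(q)t},\qquad \kappa(q)=(1+q^2)^{-1/2},\quad |q|\le1/2. \tag{A.3}$$

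Let $\chi_1(x)$ be a smooth cutoff that equals 1 for $|x|\le5/8$ and vanishes for $|x|\ge3/4$. For $|x_0|\le1/16$, put

$$U_{x_0}(x,y)=\lambda k\big(\lambda(x-x_0),\lambda(y-\phi(x_0))\big),$$

$$S(x_0)=\int\chi_1U_{x_0}\,df,\qquad \tilde S(x_0)=\int\chi_1U_{x_0}\,d\tilde f.$$

**Lemma A.6** *For every fixed $N$ and $1\le\lambda\le K^{2\beta}$,*

$$|aS(x_0)-\tilde a\tilde S(x_0)|\le C\lambda^{-N}(K^{-2\beta}+\|d\|_{L^1}).$$

*Proof.* Write $U=U_{x_0}$. Since $h\otimes U=aU$, we have $h\otimes(\chi_1U)=a\chi_1U+E_h$, where

$$E_u(z)=\int u(\zeta)\{\chi_1(z-\zeta)-\chi_1(z)\}U(z-\zeta)\,d\zeta.$$

Therefore

$$\int_\Omega(g-\tilde g)\chi_1U=aS-\tilde a\tilde S+\int E_d\,df+\int E_{\tilde h}\,d\nu. \tag{A.4}$$

The function $E_u$ vanishes for $|x|\ge7/8$. Its integrand vanishes unless $(x',y')=z-\zeta$ has $|x'|\ge1/2$, in which case $|x'-x_0|\ge7/16$. If also $|y-\phi(x)|\le1/32$, then $|y'-\phi(x')|\le1/32+3r/2\le7/32$. Hence $|y'-\phi(x_0)|\le|x'-x_0|$, and $k$ is evaluated in its cone of decay.

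So $E_u$ and its derivatives are $O(\lambda^{-N}\|u\|_{L^1})$ when $|y-\phi(x)|\le1/32$. This bounds $\int E_d\,df$. Lemma A.4, with $B=C\lambda^{-N}$, bounds $\int E_{\tilde h}\,d\nu$. The left side of (A.4) is $O(\lambda e^{-K})$. The exponentially small terms are absorbed because $\lambda\le K^{2\beta}$. ∎

**Lemma A.7** *There are constants $\lambda_0,c_1>0$ such that, for $\lambda_0\le\lambda\le c_1K^{2\beta-1}$,*

$$|a-\tilde a|\le CK^{-2\beta}\min(\lambda,K)^2|\tilde a|+C\lambda^{-2}(K^{-2\beta}+\|d\|_{L^1}).$$

*Proof.* Let $\chi$ be a smooth density supported in $[-1/32,1/32]$, and put $F=\operatorname{Re}\int U_{x_0}\chi(x_0)\,dx_0$. Then $\Delta F=-\lambda^2F$. With $q(x,\tau)=\int_0^1\phi'(x-\tau\tau')\,d\tau'$, we have

$$F(x,\phi(x)+t)=\operatorname{Re}\int k\big(u,\ q(x,u/\lambda)u+\lambda t\big)\,\chi(x-u/\lambda)\,du. \tag{A.5}$$

The argument of $k$ lies in the cone of decay when $|u|\ge2\lambda|t|$. Each derivative in $x$ produces at most one factor $u$. Hence

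$$\|F(\cdot,\phi(\cdot)+t)\|_{\beta-1}\le C(1+\lambda|t|)^\beta. \tag{A.6}$$

In the same way, $|F_{yy}|\le C\lambda^2$ when $\lambda|t|\le1$. When $|x|\ge1/16$ and $|t|\le1/64$, $F$ and its derivatives are $O(\lambda^{-N})$ for every $N$.

By (A.3), $F(x,\phi(x))=\chi(x)\kappa(\phi'(x))+O(1/\lambda)$. So $\int\chi_1F\,df\ge c$ for $\lambda\ge\lambda_0$. Averaging Lemma A.6 over $x_0$ gives

$$|a-\tilde a|\le C|\tilde a|\Big|\int\chi_1F\,d\nu\Big|+C\lambda^{-2}(K^{-2\beta}+\|d\|_{L^1}). \tag{A.7}$$

If $\lambda\le K$, Lemma A.4 applies to $\chi_1F$ with $B=C\lambda^2$, by (A.6), and the result follows.

Now let $K<\lambda\le c_1K^{2\beta-1}$. Since $|F|\le C\lambda$, (A.7) gives the result when $|\tilde a|\le\lambda^{-2\beta-3}$. Assume that $|\tilde a|>\lambda^{-2\beta-3}$. We claim that

$$\lambda|D(x_0)|\le CK^{1-\beta}\quad\text{for }|x_0|\le1/16. \tag{A.8}$$

Define $\tilde q$ from $\tilde\phi$ as $q$ was defined from $\phi$, and put

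$$R(t)=\int k\big(u,\ \tilde q(x_0,-u/\lambda)u-t\big)\,(\chi_1\tilde A)(x_0+u/\lambda)\,du.$$

Then $\tilde S=R(\lambda D(x_0))$, and $R''$ is bounded on $[-1,1]$. Lemma A.3 gives $R(0)=S+O(K^{1-\beta})$. By (A.3), with all functions evaluated at $x_0$,

$$S=A\kappa(\phi')+O(1/\lambda),\qquad R'(0)=-i\tilde A\kappa(\tilde\phi')^2+O(1/\lambda).$$

Thus $\operatorname{Im}\{R'(0)/S\}\le-c$. On the other hand, Lemma A.6 with $N=3\beta+2$ shows that $\tilde S/S$ is within $O(K^{1-\beta})$ of the real number $a/\tilde a$.

Take imaginary parts in the Taylor expansion of $R(t)/S$ at $t=\lambda D(x_0)$. If $|t|\le1$, we get $|t|\le C(K^{1-\beta}+t^2)$. So there is $c_2>0$ such that $|t|\le c_2$ implies $|t|\le CK^{1-\beta}$.

Lemma A.5, with $b=\chi$ and $j=\beta-1$, gives a point of $[-1/32,1/32]$ where $|D|\le CK^{1-2\beta}$. There $|t|\le c_2$, provided that $c_1$ is small. Continuity of $D$ now proves (A.8).

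Put $F_0(x)=F(x,\phi(x))$ and $F_1(x)=F_y(x,\phi(x))$. Expand $F$ in $y$, using (A.8) for $|x|\le1/16$ and rapid decay elsewhere:

$$\int\chi_1F\,d\nu=\int\chi_1F_0(A-\tilde A)\,dx+\int\chi_1F_1\tilde AD\,dx+O(K^{2-2\beta}). \tag{A.9}$$

By (A.6), $\|F_0\|_{\beta-1}\le C$. To bound $F_1$, write

$$F_1(x)=\lambda\int L(x,u,u/\lambda)\,du,\qquad L(x,u,\tau)=\operatorname{Re}k_y\big(u,q(x,\tau)u\big)\,\chi(x-\tau).$$

Since $\operatorname{Re}k_y$ is odd, $\int L(x,u,0)\,du=0$. Hence

$$F_1(x)=\int\!\!\int_0^1u\,L_\tau(x,u,\tau'u/\lambda)\,d\tau'\,du.$$

The function $q_\tau$ has $\beta-2$ bounded derivatives in $x$, and $k$ is evaluated in its cone of decay. Therefore $\|F_1\|_{\beta-2}\le C$. By Lemma A.5, (A.9) is $O(K^{2-2\beta})$. Substitution in (A.7) finishes the proof. ∎

### A.5 Completion of the proof

The frequencies above $c_1K^{2\beta-1}$ contribute at most $CK^{-(2\beta-1)s}$ to $\|d\|_{L^2}$. This is $O(K^{-\gamma})$, because $s\ge1$. Also, $\min(\lambda,K)^2\le K^{\max(2-s,0)}\lambda^s$ for $\lambda\ge1$, and $\|d\|_{L^1}\le C\|d\|_{L^2}$.

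Apply Lemma A.7 and Plancherel's theorem above a fixed frequency $\lambda_1$. Choose $\lambda_1$ so large that the term containing $\|d\|_{L^1}$ is absorbed in the left side. We obtain

$$\|d\|_{L^2}\le CK^{-\gamma}+C\sup_{\lambda\le\lambda_1}|d^*(\lambda)|. \tag{A.10}$$

Suppose that (3.2) fails. Then there is a sequence of pairs with $K^\gamma\|d\|_{L^2}\to\infty$. Along a subsequence, the edges $f$ converge to an edge $f_\infty$, and $d/\|d\|_{L^2}$ converges weakly to a circularly symmetric $u\in L^2$ supported in the disc of radius $r$. The Fourier transforms converge locally uniformly, so (A.10) implies $u\ne0$.

Let $G$ be smooth with compact support in $\Omega_0=(-1/2,1/2)\times(-1,1)$. By Lemma A.4,

$$\int(d\otimes f)G=\int(g-\tilde g)G-\int(\tilde h\otimes G)\,d\nu=O(K^{-2\beta})=o(\|d\|_{L^2}).$$

Therefore $u\otimes f_\infty=0$ on $\Omega_0$.

Put $u_1=\Gamma\otimes u-u^*(0)\Gamma$. It is again circularly symmetric, square integrable, and supported in the disc of radius $r$. On $\Omega_0$,

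$$\Delta(u_1\otimes f_\infty)=-u^*(0)f_\infty.$$

The bounded function $u_1\otimes f_\infty$ is harmonic on each side of the curve and vanishes for $|y|>5/8$. So it vanishes almost everywhere on $\Omega_0$, and $u^*(0)=0$.

The same argument now applies to $u_1$, whose transform is $-u^*(\lambda)/\lambda^2$. By iteration, the entire function $u^*$ vanishes to infinite order at 0. Hence $u=0$, a contradiction. This proves (3.2), and letting $K\to\infty$ gives identifiability. ∎

To prove (3.3), let $\nu=0$ and $\epsilon=\|g-\tilde g\|_{L^2(\Omega)}>0$. Then (A.4) gives $|d^*(\lambda)|\le C\lambda\epsilon+C\lambda^{-2}\|d\|_{L^1}$ for all $\lambda\ge\lambda_0$. Use this up to $\lambda=\epsilon^{-1/(s+2)}$, and the Sobolev bound beyond. We get (A.10) with $\epsilon^{s/(s+2)}$ in place of $K^{-\gamma}$. The compactness argument applies as before, since now $\int(d\otimes f)G=O(\epsilon)$.

## B Proofs of Theorems 3.2 and 3.3

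Constants may now also depend on $\sigma$ and $h_0$.

*Proof of Theorem 3.2.* Each square has side of order $n^{-1/2}$ and contains order $n$ pixels. By the Hölder bound, $E\|\overline Z-g\|_{L^2(\Omega)}^2\le Cn^{-1/2}$. By (2.3), the fitted image $\widehat g$ satisfies

$$\|\widehat g-g\|_{L^2(\Omega)}\le2\|\overline Z-g\|_{L^2(\Omega)}+1/n.$$

Hence $\|\widehat g-g\|_{L^2(\Omega)}\le n^{-1/8}$, except with probability $O(n^{-1/4})$. Apply Theorem 3.1 with $K=(\log n)/8$. On the exceptional event both losses are bounded. ∎

*Proof of Theorem 3.3.* Let $m=\lceil\log n\rceil$. Obtain $h_m$ by convolving $h_0$ with $m$ copies of the uniform density on the disc of radius $r/(4m)$. This is a standard way to control high derivatives (cf. Hörmander 1983, Section 1.3). The $x$-derivative of each uniform density has total variation at most $8m/r$, so

$$\sup|\partial_x^jh_m|\le C(8m/r)^j,\qquad 0\le j\le m.$$

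The density $h_m$ is supported in the disc of radius $3r/4$, and $\|h_m\|_{H^s}\le\|h_0\|_{H^s}$. The added variance is $O(1/m)$, so each fixed derivative of $h_m$ converges uniformly to that of $h_0$.

Let $b_m(z)=J_0(m|z|)$, where $J_0$ is the Bessel function. It is an average of plane waves, so $\Delta b_m=-m^2b_m$ and $|\partial_x^jb_m|\le m^j$. Define

$$h=\frac{h_m(1+\tau b_m)}{\int h_m(1+\tau b_m)},\qquad \tau=\begin{cases}0,&s\ge2,\\ c_0m^{1/2-s},&1\le s<2,\end{cases}$$

where $0<c_0<1$. This is a circularly symmetric density, and the denominator tends to 1. Leibniz's rule gives

$$\sup|\partial_x^mh|\le C(9m/r)^m. \tag{B.1}$$

By the Bessel asymptotics, derivatives of $b_m$ of fixed order $j$ are $O(m^j(m|z|)^{-1/2})$, and $\|h_mb_m\|_{L^2}\ge cm^{-1/2}$. Using interpolation for non-integer orders, we get

$$\|h_mb_m\|_{H^j}\le Cm^{j-1/2}\quad(0\le j\le4),\qquad \|\Delta(h_mb_m)\|_{L^2}\ge cm^{3/2}.$$

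So, for small $c_0$ and large $n$,

$$\|h\|_{H^s}\le M,\qquad \|\Delta h\|_{L^2}\ge cm^{\max(2-s,0)},\qquad \|\Delta^2h\|_{L^2}\le Cm^{2+\max(2-s,0)}.$$

Put $\omega=9e^2m/r$ and $\alpha=\omega^{-\beta}/2$. For large $n$, both

$$\theta=(h,\ 1,\ \alpha\sin\omega x)\qquad\text{and}\qquad\tilde\theta=(h\otimes\mu_\alpha,\ 1,\ 0)$$

belong to $\Theta$. By (4.2) and (B.1), their images differ by at most $Ce^{-2m}\le Cn^{-2}$ everywhere. The Kullback–Leibler divergence between the two laws of the data is therefore $O(n^{-2})$.

The curves differ by $\alpha\geq cm^{-\beta}$ in the supremum norm on $I$. Since $\mu_\alpha^*(\lambda)=1-\alpha^2\lambda^2/4+O(\alpha^4\lambda^4)$ and $\alpha m\to0$,

$$\|h\otimes\mu_\alpha-h\|_{L^2}\ge\frac{\alpha^2}4\|\Delta h\|_{L^2}-C\alpha^4\|\Delta^2h\|_{L^2}\ge cm^{-\gamma}.$$

By Pinsker's inequality, the total variation distance between the two laws tends to 0. Any estimator therefore errs by at least half the relevant separation, with probability at least $1/2-o(1)$, under one of the two triples. Both lower bounds follow. ∎
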